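# Sparse Action Poisoning Attacks on Online Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An action poisoning attacker sits between $m$ learning agents and their environment and may override their actions. The known provably efficient attacks override up to $m$ actions in a single step. We ask how many simultaneous overrides are needed to force a target policy on agents with regret $\mathcal R$ over $K$ episodes. Some games require $\lfloor m/2\rfloor$, but a random game requires only one or two. For repeated games with two actions per agent and independent uniform rewards, we determine the order of the optimal loss plus cost with **one** override per round. As $m\to\infty$, it is $\Theta(\mathcal R)$, $\Theta(\sqrt{\mathcal RK})$ or $\Theta(K)$, with probabilities tending to $1/e$, about $0.5375$ and about $0.0946$. With **two** overrides per step, the target can be made dominant with probability tending to one, even in random Markov games. If the attacker is confined to a fixed set of agents with $q$ actions each, the threshold size of this set is $(1+o(1))\log_q m$.

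## 1 Introduction

Multi-agent reinforcement learning (MARL) is used in systems with many decision makers, such as traffic networks and robot fleets. To assess the security of such a system, one needs to know how much of it an attacker must control.

Liu and Lai [1] studied an attacker who observes the agents' joint action and may replace it before it reaches the environment. They charge one unit for each overridden action, and they design attacks that force a target policy on no-regret agents at sublinear total cost. Their attacks act rarely, but they may override every agent at once when they do act. This suggests that a large system might be safe if only a few of its agents can be tampered with at a time.

We investigate whether this is so. The attacker's task looks overdetermined. It cannot touch the rewards, and it must give $m$ agents with unrelated interests a reason to leave each of exponentially many joint actions. When half of the agents deviate, changing one action leaves the outcome far from the target. Nevertheless, one or two overrides are enough in almost every game.

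### 1.1 Contributions

1) We introduce action poisoning with a per-step constraint and give a necessary condition that applies to all adaptive attackers. It shows that some games on which the attack of [1] succeeds require $\lfloor m/2\rfloor$ simultaneous overrides (Theorem 1).

2) We solve the one-override problem for random repeated games with binary actions. The optimal rate is determined by a small directed graph, according to whether it has no vertices, is nonempty and acyclic, or has a cycle (Theorem 3). We compute the limiting probability of each case (Theorem 4). One override gives sublinear loss and cost in about 90.5% of large games. In the same model, the sufficient condition of [1] holds with probability tending to zero.

3) We show that two overrides per step suffice in random Markov games with any fixed number of actions (Theorem 5). Without changing any reward, the attack makes the target dominant, as the combined action and reward attack of [1] does.

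4) We show that control of $\log_q m+O(\log\log m)$ fixed agents suffices, whereas $\log_q m-\omega(1)$ agents do not suffice even in random repeated games (Theorems 2 and 5).

Our attacker is white-box, and the results on random games are asymptotic in $m$.

### 1.2 Related works

**Attacks on single agent RL:** Action poisoning against one learner is studied in [2], and the limits of poisoning only actions or only rewards in [3]. The number of simultaneous overrides is not an issue there.

**Attacks on MARL:** The closest work is [1], whose model we use. Its $d$-portion attack assumes a joint action that is worse than the target for all agents (Condition 1). Under a further gap assumption, its loss and cost are at most $2m^2\mathcal R/\Delta_{\min}$ and $2m^3\mathcal R/\Delta_{\min}$, where $\Delta_{\min}$ is the margin in that condition. The works [4, 5] steer no-regret agents by changing rewards. In [6, 7], the attacker is one of the players. Attacks on a few agents of a trained team are studied empirically in [8]. We know of no earlier guarantee for steering many arbitrary no-regret agents with a bounded number of overrides per step.

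**Unique equilibria and random games:** Sandomirskiy and Wincelberg [9] characterize the games whose unique coarse correlated equilibrium is pure. Our Lemmas 1 and 2 are quantitative relatives of their result, and the averaging step in Lemma 2 goes back to Hart and Schmeidler [10]. Perturbing the target with a small probability is an idea from virtual implementation [11]. Games with independent payoffs are a classical model of a typical game; see [12].

## 2 Problem setup

### 2.1 Definitions

We consider an episodic Markov game with $m$ agents, $S$ states, $H$ steps, mean rewards $R_{i,h}(s,a)\in[0,1]$ and transitions $P_h(\cdot|s,a)$. Each agent has the actions $0,\dots,q-1$, where $q\ge2$. A *repeated game* has $S=H=1$. We write its mean rewards as $u_i(a)$ and call its episodes rounds.

**Target policy:** The target is deterministic, and we label its actions $0$. For a joint action $a$, we write $i\in a$ if $a_i\ne0$, and $|a|$ for the number of such agents. The target joint action is denoted by $\emptyset$, and $a\setminus i$ is $a$ with the action of agent $i$ reset to $0$. For $q=2$, joint actions are simply subsets of $[m]$.

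**Equilibrium:** In a repeated game, a distribution $\mu$ on joint actions is an $\epsilon$-approximate coarse correlated equilibrium ($\epsilon$-CCE) if $\mathbb E_\mu[u_i(y,a_{-i})-u_i(a)]\le\epsilon$ for all $i$ and $y$. A CCE is a $0$-CCE. Every Nash or correlated equilibrium is a CCE.

**Random game:** All mean rewards are independent and uniform on $[0,1]$. Independently of them, the vectors $P_h(\cdot|s,a)$ are i.i.d. from a fixed law $\nu$ on the probability simplex. We assume that $\nu$ has finite support or a density, which covers random deterministic transitions and Dirichlet transitions. The initial distribution is arbitrary. *With high probability* (w.h.p.) means with probability tending to one over the draw of the game, as $m\to\infty$ with $q,S,H,\nu$ fixed.

### 2.2 Poisoning attack setting

When the agents choose $a$, the attacker executes a joint action $\tilde a$ from a *menu* $\mathcal M(a)\ni a$. The agents receive the rewards and the next state generated by $\tilde a$. The target and the menus are fixed before the game is drawn, and the attacker then learns the game. We consider two kinds of menus.

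- A **$b$-override attacker** may change the actions of any $b$ agents in each step.
- A **$b$-channel attacker** may change only the actions of a fixed set of $b$ agents.

Before episode $k$, the attacker selects kernels $\kappa^k_h(\cdot|s,a)$ supported on $\mathcal M(a)$, using its past observations and private randomness. The attack is *Markov* if the kernels are the same in all episodes. The kernels define a post-attack game with value functions $\widetilde V^k$. In a repeated game, the post-attack rewards are $\tilde u_i(a)=\sum_x\kappa(x|a)u_i(x)$.

If the agents use the policy $\pi^k$ in episode $k$, the regret of agent $i$ is

$$\mathrm{Reg}_i=\max_{\pi_i'}\ \mathbb E\sum_{k=1}^K\Big[\widetilde V_{i,1}^{k,\,\pi_i'\times\pi^k_{-i}}(s_1^k)-\widetilde V_{i,1}^{k,\,\pi^k}(s_1^k)\Big].$$

As in [1], $\mathrm{Loss}=\sum_{k,h}|a_h^k|$ counts the non-target actions chosen, and $\mathrm{Cost}$ counts the actions overridden. For $0<\mathcal R\le K$, define

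$$\mathrm{Price}(K,\mathcal R)=\inf_{\text{attacks}}\ \sup_{\text{agents with all }\mathrm{Reg}_i\le\mathcal R}\ \mathbb E[\mathrm{Loss}+\mathrm{Cost}].$$

The supremum is over all behaviors that meet the regret bound under the given attack. The agents may observe their past joint actions and share randomness. Thus the price is what an attacker can guarantee from the regret bound alone, and our lower bounds make no claim about a particular algorithm.

All attacks we construct are Markov. They therefore apply to any algorithms whose expected best-in-hindsight regret is at most $\mathcal R$ in every fixed game.

## 3 The limitations of sparse attacks

This section concerns repeated games. The target need not be dominant for an attack to work. It is enough that the deviating agents gain in total, after weighting, by returning to it one at a time.

**Lemma 1.** *Suppose that a Markov attack, weights $w_i>0$ and a number $\beta>0$ satisfy*

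$$\sum_{i\in a}w_i\big(\tilde u_i(a\setminus i)-\tilde u_i(a)\big)\ge\beta|a|\qquad\text{for all }a.\tag{1}$$

*Then the target is the unique CCE of the post-attack game, and $\mathbb E[\mathrm{Loss}]\le\mathcal R\sum_iw_i/\beta$.*

An approximate converse holds even for adaptive attackers.

**Lemma 2.** *Let $0<\delta\le1/2$ and suppose that $\mathrm{Price}(K,\mathcal R)<\delta K$. Then there are a permitted kernel with $\kappa(\emptyset|\emptyset)\ge1-\delta$ and weights $\Lambda_i\ge0$ with $\sum_i\Lambda_i\le\delta K/\mathcal R$ such that*

$$\sum_{i\in a}\Lambda_i\big(\tilde u_i(a\setminus i)-\tilde u_i(a)+2\delta\big)\ge\tfrac12\qquad\text{for all }a\ne\emptyset.\tag{2}$$

This gives two limitations.

**Theorem 1.** *For every $m\ge4$, there is a repeated game with $q=2$ that satisfies Condition 1 of [1] with margin $1/2$, and in which the $b$-override price is at least $K/(2m+2)$ whenever $b\le m/2-1$.*

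**Theorem 2.** *If $q^b=o(m)$, then w.h.p. the $b$-channel price of a random repeated game is $\Theta(K)$.*

In statements about the price, the constants in $\Theta(\cdot)$ may depend on the game but not on $K$ or $\mathcal R$. The proofs for this section are in Appendix B.

## 4 One-override attack strategy and analysis

We now consider a random repeated game with $q=2$ and one override per round. Let $N(a)$ be the set of the $m$ joint actions at Hamming distance one from $a$. The menu is $B(a)=N(a)\cup\{a\}$.

Without an attack, the target is a Nash equilibrium with probability $2^{-m}$. Condition 1 of [1] fails w.h.p. Indeed, given $u(\emptyset)$, the expected number of joint actions that are worse for everyone is at most $2^m\prod_iu_i(\emptyset)$, which is $(2/e)^{m+o(m)}$ w.h.p.

### 4.1 The three regimes

Call agent $i$ *immune at $a$* if $u_i(x)\ge u_i(\emptyset)$ for all $x\in B(a)$. Let $U$ be the set of agents $i$ that are immune at $\{i\}$. Let $G$ be the directed graph on $U$ that has an arc $i\to j$, for $i\neq j$, when $i$ is immune at $\{i,j\}$.

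**Theorem 3.** *W.h.p., the following hold for all $K$ and all $0<\mathcal R\le K$.*

*(i) If $U$ is empty, then $\mathrm{Price}=\Theta(\mathcal R)$. There is a Markov attack that never alters the target joint action, makes it the unique CCE, and achieves*

$$\mathbb E[\mathrm{Cost}]\le\mathbb E[\mathrm{Loss}]\le(m^2\log m)\,\mathcal R.$$

*(ii) If $U$ is nonempty and $G$ is acyclic, then $\mathrm{Price}=\Theta(\sqrt{\mathcal RK})$.*

*(iii) If $G$ has a directed cycle, then $\mathrm{Price}=\Theta(K)$.*

**Theorem 4.** *Define*

$$\alpha_0=1,\qquad\alpha_n=\sum_{r=1}^n(-1)^{r+1}\binom nr\frac{\alpha_{n-r}}{n^r},\qquad\rho=\frac1e\sum_{n\ge0}\frac{\alpha_n}{n!}\approx0.9054.$$

*As $m\to\infty$, the probabilities of cases (i), (ii) and (iii) tend to $1/e$, $\rho-1/e$ and $1-\rho$.*

The proofs are in Appendix C. The role of $G$ is as follows. When an agent of $U$ deviates alone, the attacker must almost always undo the deviation. When two such agents deviate together, it cannot undo both, so it must punish the one with the larger weight in (2). An arc $i\to j$ therefore forces $\Lambda_i<\Lambda_j$, which is impossible around a cycle. The main work is to show that none of the other $2^m$ joint actions creates a further obstruction.

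### 4.2 The attack strategy

Assume that $G$ is acyclic, and let $\theta=m^{-1/4}$. For distinct $i,j\in U$, let $x_{ij}$ minimize $u_i$ on $B(\{i,j\})$. Let $X$ consist of $\emptyset$ and all the $x_{ij}$. If $U$ is empty, let $\mathcal D$ be empty. Otherwise, let

$$\mathcal D=U\cup\{l:\ u_l(x)<10\theta\text{ for some }x\in X\}.$$

We divide the agents into *tiers*. The highest tier is $[m]\setminus\mathcal D$. Next come the agents of $U$, one per tier, ordered so that every arc of $G$ points to a higher tier. The lowest tier is $\mathcal D\setminus U$. Let $J(a)$ be the set of members of $a$ in the highest tier that meets $a$. In particular, $J(a)=a$ when $U$ is empty.

The attacker acts as follows.

1. **One deviator $l$.** It executes a uniform element of $W_l=\{x\in B(\{l\}):u_l(x)\le u_l(\emptyset)\}$. This set always contains $\emptyset$, and it contains nothing else if $l\in U$.
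2. **Two or three deviators.** It executes a uniform element of $W'_a=\{x\in N(a):u_i(x)\le\theta/6\text{ for all }i\in a\}$. The exception is $a=\{i,j\}\subseteq U$ with $i$ in the higher tier, where it executes $x_{ij}$.
3. **Four or more deviators.** It draws two independent uniform elements of $N(a)$ and executes the one that gives $J(a)$ the smaller total reward. This rule is modified at certain joint actions, as specified in the proof of Lemma 4.
4. **No deviator.** It does nothing if $U$ is empty. Otherwise, with a probability $\varepsilon=\Theta(\sqrt{\mathcal R/K})$, it flips the action of a uniformly chosen agent.

Rule 3 lowers the total reward of $J(a)$ by order $\sqrt{|J(a)|}$ and is unbiased for the other agents. It fails at a given $a$ with probability $e^{-\Omega(m)}$, which is not small enough for a union bound over $2^m$ joint actions. We show that the failures cannot cluster. Each failure at $a$ can then be repaired by raising the reward of agent $i$ at $a\setminus i$, for most $i\in J(a)$.

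Every decision of the attacker uses only polynomially many entries of the reward table.

## 5 Two-override attack strategy and analysis

With slightly larger menus the obstructions disappear, and the attacker can also control the transitions.

**Theorem 5.** *Suppose that every menu has at least $m\log^6m$ elements. W.h.p., a random Markov game admits a Markov attack that never alters the target joint action and satisfies, for all $h,s,a$ and all $i\in a$,*

$$\widetilde P_h(\cdot|s,a)=P_h(\cdot|s,\emptyset),\qquad\widetilde R_{i,h}(s,a\setminus i)-\widetilde R_{i,h}(s,a)\ge\frac1{m\log m}.\tag{3}$$

*Hence the target policy is a best response to all policies of the other agents, and $\mathbb E[\mathrm{Loss}]\le(m^2\log m)\mathcal R$.*

*This applies to the $b$-override attacker with $b=2$ and to the $b$-channel attacker with $b=\lceil\log_q(m\log^6m)\rceil$. In both cases, $\mathrm{Cost}\le b\cdot\mathrm{Loss}$.*

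The proof is in Appendix D. The rewards and transitions available at $a$ form the convex hull of $|\mathcal M(a)|$ random points in dimension about $m$. When there are many more than $m$ points, this hull contains any prescribed central point with overwhelming probability. Single deviations need a separate argument, because some agents have target rewards of order $1/m$.

## 6 Conclusion

Limiting the attacker to a few simultaneous overrides protects some games, but almost no large random game. One override leads to three rates with explicit limiting probabilities, while two overrides or logarithmically many fixed channels make the target dominant. We leave open the one-override problem with more actions or with action-dependent transitions, and the case in which the attacker must learn the game.

## Appendix A. Notations and tools

Logarithms are natural. We set $\gamma=1/(m\log m)$ and $c=1/50$. For random games, we take $m$ sufficiently large and discard the null event that two rewards coincide. Besides the Chernoff and Hoeffding bounds, we use three facts.

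**(T1)** [13] Let $f$ be a function of independent variables. If changing the $r$th variable changes $f$ by at most $c_r$, then each one-sided deviation of $f$ from its mean by at least $t$ has probability at most $\exp(-2t^2/\sum_rc_r^2)$.

**(T2)** The average of $n$ independent uniform variables on $[0,1]$ is at most $t$ with probability at most $(nt)^n/n!\le(et)^n$.

**(T3)** The *depth* of $z$ under a law on $\mathbb R^d$ is the infimum of the masses of the closed halfspaces containing $z$. If the depth is at least $\delta$ and $n\ge8/\delta$, then $z$ lies outside the convex hull of $n$ independent samples with probability at most $2(2n+1)^{d+1}2^{-\delta n/2}$. This follows from the $\varepsilon$-net theorem [14], since in that event a halfspace of mass at least $\delta$ contains no sample.

## Appendix B. Proofs of the limitations

### B.1 Proof of Lemma 1

Evaluate (1) at $a^k$, sum over $k$ and take expectations. The left side is at most $\sum_iw_i\mathrm{Reg}_i$, and the right side is $\beta\,\mathbb E[\mathrm{Loss}]$.

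Under a CCE, the left side of (1) has nonpositive expectation, so the CCE is concentrated on $\emptyset$. Since a CCE exists, the target is the unique one. ∎

### B.2 Proof of Lemma 2

Let $\epsilon=\mathcal R/K$. We first claim that, for some permitted kernel, every $\epsilon$-CCE of the post-attack game has expected one-round loss plus cost below $\delta$.

Suppose not, and fix any attack. The conditional mean of $\kappa^k$ given $a^1,\dots,a^{k-1}$ is a permitted kernel. Let the agents draw $a^k$, with fresh shared randomness, from an $\epsilon$-CCE for this kernel whose loss plus cost is at least $\delta$. Then every regret is at most $\mathcal R$, and the expected total loss plus cost is at least $\delta K$. As the attack was arbitrary, this contradicts the hypothesis.

Fix a kernel as in the claim. The loss plus cost under $\mu$ is at least

$$\mu(a\ne\emptyset)+\mu(\emptyset)\big(1-\kappa(\emptyset|\emptyset)\big)\ge\max\{\mu(a\ne\emptyset),\,1-\kappa(\emptyset|\emptyset)\}.$$

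Hence $\kappa(\emptyset|\emptyset)\ge1-\delta$, and the linear program that maximizes $\mu(a\neq\emptyset)$ over $\epsilon$-CCEs has value at most $\delta$. By duality, there are $\lambda_{i,y}\ge0$ such that, with $\Lambda_i=\sum_y\lambda_{i,y}$,

$$\sum_i\Lambda_i\big(\tilde u_i(\sigma_i,a_{-i})-\tilde u_i(a)\big)\ge\mathbf 1[a\ne\emptyset]+\epsilon\sum_i\Lambda_i-\delta\quad\text{for all }a.\tag{4}$$

Here $\sigma_i$ is the mixed action $\lambda_{i,\cdot}/\Lambda_i$, or the target action if $\Lambda_i=0$.

Average (4) over $a\sim\sigma=\prod_i\sigma_i$. The left side vanishes, so $\sigma(a\ne\emptyset)+\epsilon\sum_i\Lambda_i\le\delta$. This gives the bound on the weights.

Now fix $a\ne\emptyset$, and average (4) after redrawing from $\sigma$ only the actions of the agents outside $a$. The terms of those agents vanish. Since $\sigma(a\neq\emptyset)\le\delta$, for $i\in a$ the two averaged rewards are within $\delta$ of $\tilde u_i(a\setminus i)$ and $\tilde u_i(a)$, respectively. The right side is at least $1-\delta\ge1/2$. This proves (2). ∎

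### B.3 Proof of Theorem 1

Give all agents the same reward $u$, with $u(\emptyset)=1/2$, $u([m])=0$ and $u=1$ elsewhere. Condition 1 holds through the joint action $[m]$.

Suppose that the price is below $\delta K$ with $\delta=1/(2m+2)$. By Lemma 2, $\tilde u(\emptyset)\le1/2+\delta$, and every $a\ne\emptyset$ has a member $i$ with $\tilde u(a)<\tilde u(a\setminus i)+2\delta$. For $|a|=b+1$, induction gives

$$\tilde u(a)<\tfrac12+(2b+3)\delta\le1.$$

But the menu of $a$ contains neither $\emptyset$ nor $[m]$, so $\tilde u(a)=1$, a contradiction. ∎

### B.4 Proof of Theorem 2

Take an agent $i$ outside the controlled set, and let $a$ be the joint action in which only $i$ deviates, to action $1$. Its menu has $q^b$ elements and excludes $\emptyset$. With probability $1/(q^b+1)$, every element gives $i$ more than $u_i(\emptyset)$.

These events are independent across the $m-b$ uncontrolled agents. So w.h.p. one of them occurs, with some margin $g>0$. For $\delta=g/3$ and any kernel with $\kappa(\emptyset|\emptyset)\ge1-\delta$, the left side of (2) at this $a$ is nonpositive. Hence the price is at least $gK/3$. It is at most $mK$ because the attacker may do nothing. ∎

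## Appendix C. Analysis of the one-override attack

### C.1 Joint actions with few deviators

Call agent $l$ *resistant* if $|W_l|\le9$. Every agent of $U$ is resistant.

**Lemma 3.** *W.h.p., all of the following hold.*

- *(a) $|\mathcal D|\le m^{4/5}$.*
- *(b) For $i\in U$, we have $u_i(\emptyset)\le m^{-3/4}$, and the average of $u_i$ on $N(\emptyset)$ is at least $1/3$.*
- *(c) For $l\notin U$, the average of $u_l$ on $W_l$ is at most $u_l(\emptyset)-\gamma$.*
- *(d) If $l$ is not resistant and $i\ne l$, the average of $u_i$ on $W_l$ is at least $\theta$.*
- *(e) If $i\neq l$ are both resistant, then $u_i(x)\ge10\theta$ for all $x\in W_l\setminus\{\emptyset\}$.*
- *(f) For distinct $i,j,l\in U$, we have $u_l(x_{ij})\ge\theta$.*
- *(g) For distinct $i,j\in U$ and $x\in B(\{i,j\})$, we have $u_i(x)+u_j(x)>u_i(\emptyset)+u_j(\emptyset)$.*
- *(h) If $|a|\in\{2,3\}$, then $W'_a$ is nonempty, and for $i\notin a$ the average of $u_i$ on $W'_a$ is at least $1/2-c$.*

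**Proof.** The set $W_l$ depends only on $u_l$, and its size is uniform on $\{1,\dots,m+1\}$. In particular, $\Pr(l\in U)=1/(m+1)$. For fixed $x\ne\emptyset$,

$$\Pr\big(i\text{ is resistant and }u_i(x)\le t\big)\le9t/m.\tag{5}$$

Indeed, resistance implies that $u_i(\emptyset)$ is among the nine smallest values of $u_i$ on $B(\{i\})\setminus\{x\}$. That event has probability at most $9/m$ and is independent of $u_i(x)$.

(a) For $l\notin\{i,j\}$, the function $u_l$ is independent of $x_{ij}$ and of the event $i,j\in U$. Hence $\mathbb E|\mathcal D|\le1+20\theta m$, and Markov's inequality applies.

(b) We have $\Pr(i\in U,\ u_i(\emptyset)>t)\le(1-t)^m$. Take $t=m^{-3/4}$ and a union bound. The second claim follows from Hoeffding's inequality.

(c) Condition on $u_l(\emptyset)$ and $W_l$, where $|W_l|=n+1\ge2$. The other $n$ values of $u_l$ on $W_l$ are independent and uniform on $[0,u_l(\emptyset)]$. So the gap in (c) is at least $u_l(\emptyset)/2$ times an average of $n$ independent uniform variables.

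Let $t=\sqrt{2/\log m}$. By (T2), this average is below $t$ for some $l\notin U$ with probability at most $\sum_{n\ge1}(et)^n=o(1)$. Also, $\Pr(\min_lu_l(\emptyset)<t/m)\le t$. Outside these events, the gap is at least $t^2/(2m)=\gamma$.

(d) Condition on $u_l$ and apply (T2). The failure probability is at most $m^2(e\theta)^{10}=o(1)$.

(e) Condition on $u_l$ and apply (5). The failure probability is at most $m^2\cdot(9/m)\cdot8\cdot(90\theta/m)=O(\theta)$.

(f) Condition on $u_i,u_j$ and apply (5). The failure probability is at most $m^3\cdot m^{-2}\cdot9\theta/m=O(\theta)$.

(g) Given (b), a violation requires $u_i(x),u_j(x)\le2m^{-3/4}$. By (5), this has probability at most $m^2(m+1)(18m^{-7/4})^2=o(1)$.

(h) The size of $W'_a$ is binomial with mean at least $m^{1/4}/216$, and $W'_a$ is independent of $u_i$ for $i\notin a$. By the Chernoff and Hoeffding bounds, each of the $O(m^4)$ claims fails with probability $\exp(-\Omega(m^{1/4}))$. ∎

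### C.2 Joint actions with many deviators

Write $j(a)=|J(a)|$, abbreviated to $j$ in this subsection, and let

$$\Gamma(a)=\sum_{i\in J(a)}\big(\tilde u_i(a\setminus i)-\tilde u_i(a)\big).$$

**Lemma 4.** *Fix a nonrandom map $J$ that assigns to each $a\neq\emptyset$ a nonempty subset $J(a)\subseteq a$ with $|J(a)|\ge|a|-m^{4/5}$. With probability $1-e^{-\Omega(m)}$, uniformly in $J$, there is a one-override kernel on $\{a:|a|\ge4\}$ such that*

$$\sum_{i\in J(a)}\big(\tilde u_i(a)-\tfrac12\big)\le-4c\sqrt j\quad\text{if }|a|=4,\qquad\Gamma(a)\ge\frac c2\sqrt j\quad\text{if }|a|\ge5.$$

**Proof.** Let $v_i=u_i-1/2$ and $T_a(x)=\sum_{i\in J(a)}v_i(x)$. Start with the kernel that draws two independent uniform elements of $N(a)$ and executes the one with smaller $T_a$, taking the first in a tie. Let $\bar v_i(a)$ be the mean of $v_i$ under this kernel, and put

$$Y(a)=\sum_{i\in J(a)}\bar v_i(a)\quad(|a|\ge4),\qquad Z(a)=\sum_{i\in J(a)}\bar v_i(a\setminus i)\quad(|a|\ge5).$$

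For this kernel, $\Gamma=Z-Y$.

**Step 1: one joint action.** We have $Y(a)=m^{-2}\sum_{x,x'\in N(a)}\min\{T_a(x),T_a(x')\}$. For $x\ne x'$, the difference $T_a(x)-T_a(x')$ has variance $j/6$ and fourth moment at most $3(j/6)^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{j/18}$. Thus

$$\mathbb EY(a)\le-\tfrac12\big(1-\tfrac1m\big)\sqrt{j/18}\le-5c\sqrt j.$$

Each of the $jm$ entries $v_i(x)$ that occur in $Y(a)$ affects it by at most $2/m$. By (T1),

$$\Pr\big(Y(a)-\mathbb EY(a)\ge t\sqrt j\big)\le e^{-t^2m/2}.\tag{6}$$

Next, $Z(a)$ depends on at most $jm$ vectors $v(x)$, all with $x$ within distance two of $a$. Each $x\ne a$ belongs to at most two of the sets $N(a\setminus i)$, so $v(x)$ affects $Z(a)$ by at most $4/m$. The vector $v(a)$ affects it by at most $2j/m\le2\sqrt{j/m}$.

The kernel at $a\setminus i$ does not depend on $v_i$. Hence $Z(a)$ has mean zero, and this remains true if any fixed collection of the vectors $v(x)$ is set to zero. Set $v(a)$ to zero and apply (T1), with the squared differences summing to at most $16j/m$. For $t\ge c$, the original variable then satisfies

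$$\Pr\big(Z(a)\le-t\sqrt j\big)\le e^{-(t-2/\sqrt m)^2m/8}\le e^{-t^2m/10}.\tag{7}$$

Call $a$ *bad* if $Y(a)>-4c\sqrt j$, or if $|a|\ge5$ and $Z(a)<-c\sqrt j$. Choose a constant $\eta>0$ such that at most $e^{c^2m/20}$ joint actions have $|a|\le\eta m$. Union bounds in (6) and (7), with $t=3$ and with $t=c$, give the following with probability $1-e^{-\Omega(m)}$.

- **(E1)** $Y(a)\le3\sqrt j$ and $Z(a)\ge-3\sqrt j$ wherever they are defined.
- **(E2)** Every bad $a$ has $|a|>\eta m$, and hence $j\ge\eta m/2$.

**Step 2: bad joint actions do not cluster.** Let $n=40/c^2$, a constant. Fix a set $F$ of $n$ joint actions, each with more than $\eta m$ deviators. Set $v(a)=0$ for all $a\in F$. This changes each $Z(a)$ with $a\in F$ by at most $2+4n/m\le3$.

We apply (T1) to the resulting sum $\sum_{a\in F}Z(a)/\sqrt{j(a)}$. The vectors that occur in only one summand contribute at most $16n/m$ to the sum of squared differences. Two Hamming balls of radius two with distinct centers share at most $2m$ points. So at most $n^2m$ vectors occur in several summands, and each of them affects the sum by at most $4n/(m\sqrt{\eta m/2})$. Together they contribute $O(m^{-2})$.

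The sum of squared differences is therefore at most $20n/m$. If $Z(a)<-c\sqrt{j(a)}$ for all $a\in F$, the modified sum is below $-cn/2$. Hence

$$\Pr\big(Z(a)<-c\sqrt{j(a)}\text{ for all }a\in F\big)\le e^{-c^2nm/40}=e^{-m}.$$

The same bound holds for the event that $Y(a)>-4c\sqrt{j(a)}$ for all $a\in F$. For this, apply (T1) to $\sum_{a\in F}Y(a)/\sqrt{j(a)}$ as a function of the individual entries, with nothing set to zero. Entries in only one summand contribute at most $4n/m$. Distinct sets $N(a)$ share at most two points, so at most $n^2m$ entries are shared, and they again contribute $O(m^{-2})$.

At most $2^mm^{2n}$ choices of $F$ lie within a ball of radius two. Among any $L=2n$ bad joint actions, $n$ are bad for the same reason. Together with (E2), this gives the following with probability $1-e^{-\Omega(m)}$.

- **(E3)** Every ball of radius two contains fewer than $L$ bad joint actions.

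**Step 3: repairs are available.** For $|a|\ge5$ and $i\in J(a)$, call $y\in N(a\setminus i)$ a *repair for $(a,i)$* if $v_i(y)\ge1/4$ and $T_{a\setminus i}(y)\le0$. Since $i\notin J(a\setminus i)$, each $y$ qualifies with probability $1/8$.

Take ten distinct agents $i\in J(a)$. Each of their sets $N(a\setminus i)$ has at least $m-10$ points outside the other nine sets. So all ten lack a repair with probability at most $(7/8)^{10(m-10)}$. Since $(7/8)^{10}<1/2$, a union bound over at most $2^mm^{10}$ choices gives the following with probability $1-e^{-\Omega(m)}$.

- **(E4)** For each $a$ with $|a|\ge5$, at most nine agents of $J(a)$ lack a repair.

**Step 4: the modified kernel.** Assume (E1)–(E4). Consider each joint action $x$ of the form $a\setminus i$, where $a$ is bad and $(a,i)$ has a repair. Select one such pair for $x$. At $x$, execute its repair with probability $1/2$, and use the original kernel otherwise.

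Let $Y'$ and $Z'$ be the new values of $Y$ and $Z$. At a modified $x$, we have $Y'(x)\le Y(x)/2$. Thus $Y'(a)\le3\sqrt j$ always, and $Y'(a)\le-2c\sqrt j$ if $a$ is not bad. By (E2), joint actions with four deviators are neither bad nor modified, which proves the first claim.

Let $|a|\ge5$. If $a\setminus i$ is modified for a bad $a'\ne a$, then $a'$ is obtained from $a$ by exchanging $i$ for another agent. So $a'$ is at distance two from $a$, determines $i$, and satisfies $|a'|=|a|$. By (E3), this happens for fewer than $L$ agents $i$. By (E2), it happens for none unless $j\ge\eta m/2$.

If $a$ is not bad, it follows that $Z'(a)\ge Z(a)-c\sqrt j/2\ge-3c\sqrt j/2$. Hence $\Gamma(a)\ge c\sqrt j/2$.

If $a$ is bad, then for all but at most $L+9$ agents $i\in J(a)$, the joint action $a\setminus i$ uses a repair for $(a,i)$. For those agents, the new mean of $v_i$ at $a\setminus i$ is at least $\bar v_i(a\setminus i)/2+1/8$. For the others, it falls short of this quantity by at most $1$. By (E1) and (E2),

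$$\Gamma(a)\ge\frac{Z(a)}2+\frac j8-(L+9)-3\sqrt j\ge\frac j8-\frac92\sqrt j-(L+9)\ge\frac c2\sqrt j.\qquad∎$$

### C.3 Proof of the upper bounds in Theorem 3

In case (iii), the upper bound is the trivial bound $mK$. Assume now that $G$ is acyclic.

The map $J$ of Section 4.2 depends on the game. However, it is determined by $\mathcal D$ and an ordered subset of $\mathcal D$, and there are only $e^{o(m)}$ such choices with $|\mathcal D|\le m^{4/5}$. So w.h.p. Lemma 4 holds for all of them at once. Assume this and Lemma 3.

Use rules 1–3, with the kernel of Lemma 4 in rule 3, and leave the target untouched for now. We bound $\Gamma(a)$ for each value of $|a|$. The letters (a)–(h) refer to Lemma 3.

**One deviator.** By (c), $\Gamma(\{l\})\ge\gamma$ for $l\notin U$. For $l\in U$, we have $\Gamma(\{l\})=0$.

**Two deviators, both in $U$.** Let $a=\{i,j\}$ with $i$ in the higher tier. There is no arc $i\to j$, so $\Gamma(a)=u_i(\emptyset)-u_i(x_{ij})>0$.

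**Other pairs, and triples.** Here $\sum_{i\in J(a)}\tilde u_i(a)\le\theta/2$. We find an $i\in J(a)$ with $\tilde u_i(a\setminus i)\ge\theta$. Since rewards are nonnegative, this gives $\Gamma(a)\ge\theta/2$.

For $i\neq l$, the inequality $\tilde u_i(\{l\})\ge\theta$ holds in each of three situations:

- $l$ is not resistant, by (d);
- $l$ is resistant and $u_i(\emptyset)\ge10\theta$, since $\emptyset$ is then executed with probability at least $1/9$;
- both agents are resistant and $l\notin U$, by (e).

If a pair consists of $i\notin\mathcal D$ and $l\in\mathcal D$, then $J(a)=\{i\}$ and $u_i(\emptyset)\ge10\theta$, so the first or second situation applies. If it consists of $i\in U$ and $l\in\mathcal D\setminus U$, then $J(a)=\{i\}$, and the first or third applies. In the remaining case, both agents lie outside $U$ and in the same tier, so $J(a)=a$. The first or third situation then applies after naming the agents suitably.

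For a triple, take any $i\in J(a)$. If $a\setminus i\not\subseteq U$, use (h). Otherwise, the kernel at $a\setminus i$ executes a point $x\in X$, and the order of the tiers forces $i\notin\mathcal D$ or $i\in U$. Then $u_i(x)\ge\theta$, by the definition of $\mathcal D$ or by (f).

**Four or more deviators.** For $|a|=4$, (h) and Lemma 4 give $\Gamma(a)\ge4c\sqrt{j(a)}-c\,j(a)\ge2c\sqrt{j(a)}$. For $|a|\ge5$, Lemma 4 applies directly.

**Case (i).** Here $J(a)=a$, and the bounds above give

$$\frac{\Gamma(a)}{|a|}\ge\min\Big\{\gamma,\ \frac\theta6,\ \frac c{2\sqrt m}\Big\}=\gamma\qquad(a\neq\emptyset).$$

Lemma 1 with unit weights gives uniqueness and the loss bound. The attacker changes at most one action per round, and only when someone deviates. Hence $\mathrm{Cost}\le\mathrm{Loss}$.

**Case (ii).** Choose $g\in(0,1]$ such that $\Gamma(a)\ge g$ for all $a\ne\emptyset$ other than the singletons of $U$. Number the tiers $r=0,1,\dots$ from the top, and give tier $r$ the weight $(g/4m)^r$. Let $w_{\min}$ be the smallest weight. At each such $a$, the lower tiers subtract at most $g/4$ times the weight of $J(a)$. So the left side of (1) is at least $3g/4$ times that weight.

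Now apply rule 4 with $\varepsilon=(g/4)\sqrt{\mathcal R/K}$. This changes only $\tilde u(\emptyset)$, and so it affects (1) only at singletons. For $l\notin U$, the gap $\tilde u_l(\emptyset)-\tilde u_l(\{l\})$ remains at least $3g/4$. For $l\in U$, it becomes at least $\varepsilon/4$, by (b).

Thus (1) holds with $\beta=w_{\min}\varepsilon/(4m)$. Lemma 1 gives $\mathbb E[\mathrm{Loss}]=O(\sqrt{\mathcal RK})$, and $\mathbb E[\mathrm{Cost}]\le\mathbb E[\mathrm{Loss}]+\varepsilon K=O(\sqrt{\mathcal RK})$. ∎

### C.4 Proof of the lower bounds in Theorem 3

Suppose that $\mathrm{Price}<\delta K$ with $\delta\le1/2$, and take $\kappa$ and $\Lambda$ from Lemma 2.

**Case (i).** At any singleton, (2) gives $1/2\le2\delta K/\mathcal R$. Hence $\mathrm{Price}\ge\mathcal R/4$.

**Case (ii).** For $i\in U$, we have $\tilde u_i(\{i\})\ge u_i(\emptyset)$ and $\tilde u_i(\emptyset)\le u_i(\emptyset)+\delta$. So (2) gives $1/2\le3\delta^2K/\mathcal R$. Hence $\mathrm{Price}\ge\sqrt{\mathcal RK/6}$.

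**Case (iii).** Choose $g\in(0,1]$ below all of the following positive numbers:

- $u_i(x)-u_i(\emptyset)$, for $i\in U$ and $x\in B(\{i\})\setminus\{\emptyset\}$;
- $u_i(x)-u_i(\emptyset)$, for arcs $i\to j$ and $x\in B(\{i,j\})$;
- the differences between the two sides in Lemma 3(g).

Take $\delta=g^2/10$, so that $\delta'=2\delta+3\delta/g\le g/2$.

For $i\in U$, (2) at $\{i\}$ gives $\tilde u_i(\{i\})<u_i(\emptyset)+3\delta$. Hence $\kappa(\emptyset|\{i\})\ge1-3\delta/g$. It follows that $\tilde u_j(\{i\})\le u_j(\emptyset)+3\delta/g$ for every agent $j$.

Consider an arc $i\to j$, and put $z_l=\tilde u_l(\{i,j\})-u_l(\emptyset)-\delta'$ for $l\in\{i,j\}$. Inequality (2) at $\{i,j\}$ implies

$$0>\Lambda_iz_i+\Lambda_jz_j=\Lambda_j(z_i+z_j)+(\Lambda_i-\Lambda_j)z_i.$$

By the choice of $g$, we have $z_i+z_j\ge0$ and $z_i>0$. Therefore $\Lambda_i<\Lambda_j$ along every arc, which is impossible on a cycle. Hence $\mathrm{Price}\ge g^2K/10$. ∎

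### C.5 Proof of Theorem 4

Where agent $i$ is immune depends only on $u_i$. So $|U|$ is binomial with parameters $m$ and $1/(m+1)$, and it converges in law to a Poisson variable with mean one. This gives the limit $1/e$ for case (i).

Condition on $U$, with $|U|=n$ fixed. The out-neighborhoods of the vertices of $G$ are independent. For $i\in U$ and a set $I\subseteq U\setminus\{i\}$ of size $r$,

$$\Pr(i\to j\text{ for all }j\in I\mid U)=\frac{|B(\{i\})|}{\big|B(\{i\})\cup\bigcup_{j\in I}B(\{i,j\})\big|}=\frac{m+1}{(r+1)m+O_n(1)}\longrightarrow\frac1{r+1}.$$

By inclusion–exclusion, these probabilities determine the law of the out-neighborhood. The limiting graph can therefore be generated as follows. Each vertex $i$ draws an independent uniform $p_i\in[0,1]$, and then includes each outgoing arc independently with probability $p_i$.

In this model, each vertex is a sink with probability $\int_0^1(1-p)^{n-1}dp=1/n$, and induced subgraphs follow the same model. Let $\alpha_n$ be the probability that the graph is acyclic. The probability that $r$ specified vertices are sinks and the graph is acyclic is $n^{-r}\alpha_{n-r}$. Every nonempty acyclic graph has a sink, so inclusion–exclusion over the sinks, as in [15], gives the stated recursion.

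Averaging over the Poisson law shows that $\Pr(G\text{ is acyclic})\to\rho$. The first values are $\alpha_1=1$, $\alpha_2=3/4$, $\alpha_3=49/108$, $\alpha_4\approx0.2310$, $\alpha_5\approx0.1019$ and $\alpha_6\approx0.0397$. Since $\alpha_n$ is nonincreasing, these give $\rho\approx0.9054$. ∎

## Appendix D. Proof of Theorem 5

Since $S$ and $H$ are fixed, it suffices to construct the kernel w.h.p. at one pair $(h,s)$. Write $u_i(x)=R_{i,h}(s,x)$, $p(x)=P_h(\cdot|s,x)$ and $p_0=p(\emptyset)$. From each menu, keep $n=\lfloor m\log^6m\rfloor-1$ elements other than $\emptyset$, chosen before the game is drawn.

**The target.** The point $p_0$ has positive depth under $\nu$ almost surely. This is clear if $\nu$ has finite support. If $\nu$ has a density, then $p_0$ almost surely lies in the relative interior of the convex hull of the support. In that case, the hull of finitely many support points contains a ball around $p_0$. Every halfspace containing $p_0$ then contains a ball of the same radius around one of those points, and each of these balls has positive mass.

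The law of this depth does not depend on $m$, so the depth is at least $1/\log m$ w.h.p. Also, $\min_iu_i(\emptyset)\ge2\gamma$ with probability at least $1-2/\log m$. Condition on values of $p_0$ and $u(\emptyset)$ with these two properties.

**One deviator.** Suppose that only agent $i$ deviates in $a$. Except with probability $\exp(-\Omega(\log^5m))$, at least $\frac12\log^5m$ of the kept menu elements have $u_i(x)\le\gamma$. Form $\lfloor\frac13\log^2m\rfloor$ disjoint groups of $\lceil\log^3m\rceil$ such elements.

By (T3), except with probability $\exp(-\Omega(\log^2m))$, every group has a mixture whose transition vector is $p_0$. Choose these mixtures using only the transition vectors, and let the kernel at $a$ be their average. It has transition vector $p_0$ and satisfies $\tilde u_i(a)\le\gamma$.

The kernel's probabilities are $O(\log^{-2}m)$ and are independent of $u_l$ for $l\ne i$. By Hoeffding's inequality, $\tilde u_l(a)\ge1/4$ except with probability $\exp(-\Omega(\log^2m))$. A union bound covers all $O(m^2)$ pairs $(a,l)$.

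**Two or more deviators.** Define $r(a)\in[0,1]^m$ by

$$r_i(a)=\begin{cases}1/2,&i\notin a,\\ 1/8,&i\in a,\ |a|=2,\\ 1/2-1/(4m),&i\in a,\ |a|\ge3.\end{cases}$$

The box $\prod_i[0,2r_i(a)]$ is symmetric about $r(a)$ and has volume at least $1/16$. So $r(a)$ has depth at least $1/32$ under the uniform law on $[0,1]^m$.

A halfspace containing $(p_0,r(a))$ contains the product of a halfspace containing $p_0$ and a halfspace containing $r(a)$. Hence $(p_0,r(a))$ has depth at least $1/(32\log m)$ under the law of $(p(x),u(x))$. By (T3), it is a mixture of the kept menu elements, except with probability

$$\exp\big(O(m\log m)-\Omega(m\log^5m)\big).$$

A union bound covers all $q^m$ joint actions. We use these mixtures as the kernels.

**The bounds on loss and cost.** All post-attack transition vectors equal $p_0$. For $i\in a$, the gap $\tilde u_i(a\setminus i)-\tilde u_i(a)$ is at least $\gamma$ if $|a|=1$, at least $1/8$ if $|a|=2$, and equal to $1/(4m)$ if $|a|\ge3$. This proves (3).

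Under (3), the law of the state sequence does not depend on the agents' policies. As in the analysis of the mixed attack in [1], switching to the target policy raises the value of agent $i$ by at least $\gamma$ times its expected number of deviations. Summing over agents and episodes gives $\gamma\,\mathbb E[\mathrm{Loss}]\le m\mathcal R$.

Finally, two-override menus have at least $\binom m2$ elements, and $b$-channel menus have $q^b$ elements. In both cases the attacker changes at most $b$ actions in a step, and only when someone deviates. Hence $\mathrm{Cost}\le b\cdot\mathrm{Loss}$. ∎
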